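# On the exact $\mathcal L_\infty$ string stability threshold of nonlinear leader-coupled platoon systems with vehicle-dependent asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider platoons of double integrators in which each vehicle is coupled linearly to the leader, nonlinearly to the vehicle ahead and, with its own constant weight $\varepsilon_i\in[0,1]$, to the vehicle behind. For the tanh protocol of Monteil, Russo and Shorten with gains common to all vehicles, global $\mathcal L_\infty$ string stability holds uniformly over all lengths and weights if and only if the slope of the tanh does not exceed an explicit number. This number is the $\mathcal L_2$ threshold of the linearized predecessor-follower string. Below it, the estimate is exponential and holds for all monotone couplings with the same slope bound. We also show that the $\mathcal L_2$ speed gain of one nonlinear follower is at most that of the linear follower with the steepest slope. Hence, without rear coupling, the strict test applies vehicle by vehicle to heterogeneous gains.

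## 1 Introduction

In a platoon system, automated vehicles use a distributed protocol to travel at a common speed with prescribed gaps. The platoon is $\mathcal L_\infty$ string stable if the largest deviation of any vehicle is bounded in terms of the largest initial error and the largest disturbance, independently of the number of vehicles.

Monteil, Russo and Shorten (2019) studied protocols in which vehicle $i$ weights the information from behind by a number $\varepsilon_i\in[0,1]$. The value $0$ gives predecessor following and the value $1$ gives symmetric bidirectional coupling. Their main example has a tanh spacing feedback, whose slope they maximize subject to sufficient contraction conditions. This raises the question answered here: *how steep can that feedback really be, if every vehicle may choose its own $\varepsilon_i$?*

### Literature review

For linear strings with leader and predecessor information, an $\mathcal H_\infty$ norm below one is the classical test for error attenuation (Seiler et al., 2004). Vehicle-dependent asymmetry in linear strings was studied by Herman et al. (2015).

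For nonlinear strings, the disturbance string stability criteria known to us are sufficient conditions. They use small-gain or local Lyapunov arguments (Besselink and Johansson, 2017; Besselink and Knorn, 2018) or contraction (Monteil et al., 2019). The latter approach has been extended to integral action (Silva et al., 2020) and delays (Xie et al., 2020). Karafyllis et al. (2025) give sufficient conditions for $\mathcal L_p$ string stability of homogeneous bidirectional strings. Hao and Barooah (2013) treat sector nonlinearities in the predecessor-follower and symmetric architectures. Theodosis et al. (2026) construct a nonlinear time-headway controller with the same string stability condition as a linear one. Such agreement is not automatic: Monteil et al. (2016) report simulations in which large disturbances grow along a linearly string stable platoon.

Whether linear stability at every admissible slope implies global stability is Kalman's problem. For one loop, the answer is positive up to order three and negative in general (Barabanov, 1988). A platoon has arbitrarily many states and nonlinearities. We use the multipliers of Popov and Yakubovich (Yakubovich, 1965) and of O'Shea (1967) and Zames and Falb (1968). Reducing a network test to a planar set is in the spirit of Lestas and Vinnicombe (2006) and Jönsson and Kao (2010).

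### Contribution of this paper

(i) For common gains, we give a necessary and sufficient condition for the tanh protocol to be globally string stable under all weights $\varepsilon_i\in[0,1]$. The critical slope is included, and predecessor following is the worst case. (ii) We determine the $\mathcal L_2$ speed gain of a nonlinear follower whose coupling is steepest at the origin. This gives a vehicle-by-vehicle test for heterogeneous predecessor-follower platoons. (iii) We show that vehicle-wise contraction in a common norm cannot reach the threshold, and that rear coupling can destabilize a mixture of different gains.

## 2 Notation and problem formulation

### 2.1 Notation

We write $j$ for the imaginary unit and $|\cdot|$ for the Euclidean norm and its induced matrix norm. The $\mathcal L_2$ norm and inner product of signals, summed over components, are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Also, $\|d\|_\infty=\sup_{i,t}|d_i(t)|$. A hat denotes the unitary Fourier transform. The Sobolev space $\mathcal W^n$ consists of the signals on $\mathbb R$ whose derivatives of orders $0,\dots,n$ are in $\mathcal L_2$. The numerical range of a matrix is $\operatorname{nr}(A)=\{y^*Ay:|y|=1\}$, with $y$ complex.

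For $k>0$, $\mathcal G_k$ is the set of functions $g:\mathbb R\to\mathbb R$ such that $g(0)=0$ and both $g(z)$ and $kz-g(z)$ are nondecreasing. The letters $c,C$ denote positive constants that may change between lines. They never depend on the length of the platoon or on the $\varepsilon_i$.

### 2.2 System description

Let $e_i$ be the deviation of vehicle $i$ from its desired position relative to the leader. Set $e_0=0$ and $z_i=e_{i-1}-e_i$. For $i=1,\dots,N$, the closed loop is

$$\ddot e_i+b_{0,i}\dot e_i+k_{0,i}e_i=f_i-\varepsilon_if_{i+1}+d_i,\qquad f_i=g_i(z_i)+b_i\dot z_i. \tag{1}$$

Here $k_{0,i},b_{0,i}>0$ and $b_i\ge0$. The weights $\varepsilon_i\in[0,1]$ are constant in time, and $\varepsilon_N=0$. The signal $d_i$ is the disturbance per unit mass minus the leader's acceleration.

The *tanh protocol* of Monteil et al. (2019, Section 4) has $g_i(z)=K_{1,i}\tanh(K_{2,i}z)$ with positive gains. There, vehicle $i$ uses its own $g_i,b_i$ in the rear term. That protocol coincides with (1) when all gains are common, and also when all $\varepsilon_i=0$.

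To a triple $(k_0,b_0,b)$ we associate

$$\beta=\sqrt{b_0^2+2bb_0},\qquad k^*=\frac{\beta^2}{2}+\beta\sqrt{k_0}, \tag{2}$$

$$P(s)=s^2+b_0s+k_0,\qquad T_\gamma(s)=\frac{bs+\gamma}{P(s)+bs+\gamma}. \tag{3}$$

We also write $P$ for $P(d/dt)$. The function $T_\gamma$ maps $e_{i-1}$ to $e_i$ when $g_i(z)=\gamma z$ and $\varepsilon_i=0$. For $\gamma\ge0$, the differences $\|T_\gamma\|_{\mathcal H_\infty}-1$ and $\gamma-k^*$ have the same sign; see (B.3).

### 2.3 Control goals

Let $x_i=[e_i,\dot e_i]^T$, let $x$ be the stack of the $x_i$, and let $X(t)=\max_i|x_i(t)|$.

**Definition 1** (Besselink and Johansson, 2017; Monteil et al., 2019). A family of platoons is *$\mathcal L_\infty$ string stable* if there are $\alpha_1\in\mathcal{KL}$ and $\alpha_2\in\mathcal K$ such that every solution of every member satisfies

$$X(t)\le\alpha_1(X(0),t)+\alpha_2(\|d\|_\infty),\qquad t\ge0. \tag{4}$$

It is *exponentially* $\mathcal L_\infty$ string stable if the right side can be taken to be $C\mathrm e^{-ct}X(0)+C\|d\|_\infty$.

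## 3 Results

Our main result concerns platoons with common linear gains.

**Theorem 1.** *Let all vehicles in (1) share $(k_0,b_0,b)$.*

*(i) If $k<k^*$, the family of all platoons with arbitrary $N$, $\varepsilon_i\in[0,1]$ and $g_i\in\mathcal G_k$ is exponentially $\mathcal L_\infty$ string stable.*

*(ii) Let $g\in\mathcal G_{k^*}$ be bounded, and suppose that*

$$\inf_{0<|z|\le r}\frac{g(z)\,(k^*z-g(z))}{z^4}>0\quad\text{for every }r>0. \tag{5}$$

*Then the family with $g_i=g$ and arbitrary $N$ and $\varepsilon_i\in[0,1]$ is $\mathcal L_\infty$ string stable.*

*(iii) Let $g$ be continuously differentiable and belong to some $\mathcal G_k$. Consider the family with $g_i=g$, $\varepsilon_i=0$ and arbitrary $N$. If $g'(0)>k^*$, it is not $\mathcal L_\infty$ string stable. If $g'(0)=k^*$, it is not exponentially $\mathcal L_\infty$ string stable.*

*Proof.* See Appendix B. ∎

**Corollary 1.** *For the tanh protocol with common gains, the following are equivalent:*

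*(a) the platoons of all lengths, with all weights $\varepsilon_i\in[0,1]$, form an $\mathcal L_\infty$ string stable family;*

*(b) the predecessor-follower platoons of all lengths form such a family;*

*(c) $K_1K_2\le k^*$.*

*The same equivalence holds for exponential string stability, with strict inequality in (c).*

*Proof.* With $k=K_1K_2$, the tanh coupling is bounded, lies in $\mathcal G_k$ and has $g'(0)=k$. The product $g(z)(kz-g(z))$ is positive for $z\neq0$ and is asymptotic to $k^2K_2^2z^4/3$ at zero. Theorem 1 now gives every implication. ∎

**Remark 1.** Corollary 2 of Monteil et al. (2019) concerns the passage from a bidirectional design to predecessor following, under additional hypotheses. Corollary 1 gives the opposite implication. Stability of the symmetric platoon alone says nothing about predecessor following. Indeed, if $\varepsilon_i=1$ for all $i<N$, multiplying (1) by $\dot e_i$ or $e_i$, summing and integrating gives, for $e\in\mathcal W^2$,
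$$b_0\|\dot e\|^2\le\langle d,\dot e\rangle,\qquad k_0\|e\|^2\le\|\dot e\|^2+\langle d,e\rangle.$$
By Lemma 3 below, the symmetric platoon is string stable for every slope.

We next consider a single follower.

**Theorem 2.** *Let $k>0$, $g\in\mathcal G_k$ and $\rho=\|T_k\|_{\mathcal H_\infty}$. If scalar signals $y,e\in\mathcal W^2$ satisfy $Pe=g(y-e)+b(\dot y-\dot e)+d$, then*

$$\|\dot e\|\le\rho\|\dot y\|+\frac{1+\rho}{b_0}\|d\|. \tag{6}$$

*If $g'(0)=k$, the coefficient $\rho$ of $\|\dot y\|$ cannot be lowered.*

*Proof.* See Appendix B. ∎

The norm in (6) does not depend on the gains, so the estimates for different vehicles can be chained.

**Corollary 2.** *Let $\mathcal C$ be a compact set of quadruples $(k_0,b_0,b,k)$, each with $k_0,b_0>0$, $b\ge0$ and $0<k<k^*(k_0,b_0,b)$. The family of platoons (1) with $\varepsilon_i=0$, $(k_{0,i},b_{0,i},b_i,k_i)\in\mathcal C$ and $g_i\in\mathcal G_{k_i}$ is exponentially $\mathcal L_\infty$ string stable.*

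*Proof.* See Appendix B. ∎

For a finite catalogue of tanh vehicles, Theorem 1(iii) shows that this test is also necessary for exponential string stability of all mixtures.

**Remark 2.** Vehicle-wise contraction stops strictly short of $k^*$. Linearize the homogeneous predecessor-follower string, with $g'(0)=k$, as
$$\dot x_i=J_0x_i+J_1x_{i-1},\qquad J_1=[0,1]^T[k,b].$$
Suppose that, in some norm on $\mathbb R^2$, the matrix measure of $J_0$ plus the induced norm of $J_1$ is negative. Then the peak gain from $x_{i-1}$ to $x_i$ is below one. Take inputs along a unit vector maximizing $[k,b]x$, and observe $[k,b]x_i$. It follows that the impulse response of $T_k$ has $\mathcal L_1$ norm below one. At $k=k^*$, however, $|T_k(j\omega)|=1$ at a nonzero frequency, so this $\mathcal L_1$ norm is strictly above one. By continuity, the same holds for all $k$ near $k^*$.

## 4 Numerical examples

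The numbers in this section are evaluations of closed formulas.

In Corollary 1 of Monteil et al. (2019), the diagonal Jacobian block has trace $-(b_0+(1+\varepsilon_i)b)$. At equilibrium, the front block has an entry equal to $k=K_1K_2$. The Euclidean matrix measure of a $2\times2$ matrix is at least half its trace, so their conditions C2 and C3 force
$$k<\frac{b_0+(1+\varepsilon_i)b}{2(1+\varepsilon_i)}.$$
The arXiv version of that paper reports $k_0=0.50$, $b_0=0.38$, $b=0.15$ and $k=0.175$. For these linear gains, the bound is $0.17$ when $\varepsilon_i=1$ and $0.265$ when $\varepsilon_i=0$. The exact threshold is $k^*\approx0.4886$. Corollary 1 thus certifies the reported design, and slopes almost $2.8$ times larger, for all weights at once. The ratio of $k^*$ to the bound above tends to infinity with $k_0$.

The assumption of common gains in Corollary 1 cannot be dropped. In the original protocol, where each vehicle uses its own gains in the rear term, alternate two types:

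| Type | $k_0$ | $b_0$ | $b$ | $k$ | $\varepsilon$ | $k^*$ |
|---|---|---|---|---|---|---|
| A | 0.9 | 0.11 | 0 | 0.1 | 1 | $\approx0.1104$ |
| B | 51 | 1 | 100 | 1 | 0 | $>100$ |

Both have $k<k^*$. With $Z=P/(bs+k)$, the linearized transfer function across a pair AB is
$$\frac1{(2+Z_A)(1+Z_B)-1}.$$
At $s=j$ we have $Z_A=-1+1.1j$ and $Z_B=(50+j)/(1+100j)$, so its modulus is approximately $1.196$. The proof of Theorem 1(iii), applied to pairs, shows that these platoons are not string stable.

## 5 Conclusions

With common gains, one linear inequality decides global $\mathcal L_\infty$ string stability of the tanh protocol under all constant rear weights in $[0,1]$. Without rear coupling, its strict form can be checked separately for each vehicle. We have not computed the functions in (4). Explicit bounds, and a characterization of the heterogeneous gains that tolerate rear coupling, remain open.

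## Appendix A. Mathematical tools

The tools in this appendix are standard in kind. We include proofs to make their uniformity in $N$ clear. The first collects the constraints behind the classical multipliers.

**Lemma 1.** *Let $g\in\mathcal G_k$, $h(z)=kz-g(z)$ and $\Phi(z)=\int_0^zg\,dh$, so that $0\le\Phi(z)\le k^2z^2$. For a locally absolutely continuous signal $z$, put $G=g(z)$ and $H=h(z)$. Almost everywhere,*
$$GH\ge0,\qquad\dot G\dot H\ge0,\qquad G\dot H=\tfrac d{dt}\Phi(z).$$
*If $z\in\mathcal L_2$, then $\langle G,H-H(\cdot-t)\rangle\ge0$ for every real $t$.*

*Proof.* The first two statements follow from monotonicity. Moreover,
$$0\le g(z)(h(z)-h(z'))-\Phi(z)+\Phi(z')\le k^2(z-z')^2.$$
This gives the derivative of $\Phi(z)$. Taking $z'=z(\cdot-t)$ and integrating gives the last statement. ∎

Write (1) as $\dot x_i=F_i(x)+[0,d_i]^T$. When gains and slopes are uniformly bounded, there is $\Gamma$ such that
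$$|F_i(x)-F_i(\tilde x)|\le\Gamma\max_{|l-i|\le1}|x_l-\tilde x_l|.$$
This gives a propagation bound of the type of Lieb and Robinson (1972).

**Lemma 2.** *Suppose $x,\tilde x$ satisfy the same equations and initial conditions at the sites $|l-i|<n$, and $|x_l-\tilde x_l|\le B$ on $[0,t]$ for $|l-i|\le n$. Then $|x_i(t)-\tilde x_i(t)|\le B(\Gamma t)^n/n!$.*

*Proof.* The functions $E_r=\max_{|l-i|\le r}|x_l-\tilde x_l|$ satisfy $E_r(t)\le\Gamma\int_0^tE_{r+1}$ for $r<n$. Iterate. ∎

A solution on $[0,\infty)$ has a *backward extension*. For $t<0$, set $e_i(t)=(e_i(0)+t\dot e_i(0))\psi(t)$, where $\psi$ is a fixed smooth function equal to $1$ near $0$ and to $0$ for $t\le-1$. Define $d$ there by (1). Both $x_i$ and $d_i$ vanish for $t\le-1$ and are bounded by $C\max_{|l-i|\le1}|x_l(0)|$ on $[-1,0)$.

For $\tau\in[0,1]$, let $(1)_\tau$ denote (1) with every $f_i$ replaced by $\tau f_i$. The next proof combines the homotopy of Megretski and Rantzer (1997) with the argument of Datko (1972).

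**Lemma 3.** *Consider a family with uniformly bounded gains and slopes. Suppose that $\|x\|\le C\|d\|$ for all members, all $\tau\in[0,1]$ and all solutions $e\in\mathcal W^2$ of $(1)_\tau$. Then the family is exponentially $\mathcal L_\infty$ string stable.*

*Proof.* By backward extension, every square integrable solution on $[0,\infty)$ with $d\in\mathcal L_2$ satisfies
$$\|x\|\le C(|x(0)|+\|d\|). \tag{A.1}$$
At $\tau=0$, all solutions with $d\in\mathcal L_2$ are square integrable. Suppose this holds at $\tau$. On $[0,t]$, a solution for $\tau'$ is a solution for $\tau$ with the extra disturbance $(\tau'-\tau)(f_i-\varepsilon_if_{i+1})1_{[0,t]}$. Hence
$$\|x1_{[0,t]}\|\le C(|x(0)|+\|d\|)+C|\tau'-\tau|\,\|x1_{[0,t]}\|.$$
Square integrability therefore extends in steps of fixed size, and (A.1) holds for all solutions at $\tau=1$.

Let $d=0$. Since $|\dot x|\le C|x|$, applying (A.1) from time $t'\le t$ gives $|x(t)|^2\le C|x(t')|^2$. Integrating in $t'$ gives $t|x(t)|^2\le C|x(0)|^2$. Thus $|x|$ halves within a fixed time, and $|x(t)|\le C\mathrm e^{-ct}|x(0)|$.

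Now compare $x$ with the solution whose initial data are set to zero at the sites $|l-i|\ge n$. Lemma 2 and Gronwall's inequality give
$$|x_i(t)|\le\Big(C\sqrt n\,\mathrm e^{-ct}+2\mathrm e^{\Gamma t}\frac{(\Gamma t)^n}{n!}\Big)X(0).$$
For $n=\lceil\mathrm e^2\Gamma t\rceil$, the bracket tends to zero as $t\to\infty$. Choose $t_1$ at which it is at most $1/2$. With disturbances, Gronwall's inequality then gives
$$X(t+t_1)\le\tfrac12X(t)+t_1\mathrm e^{\Gamma t_1}\|d\|_\infty.$$
Iteration completes the proof. ∎

Finally, we use the theorem of Diananda (1962): *a real quadratic form in at most four variables that is nonnegative on the nonnegative orthant is the sum of a positive semidefinite form and a form with nonnegative coefficients.*

## Appendix B. Proofs of the technical results

### Two quadratic forms

Fix $\omega\in\mathbb R$ and put $s=j\omega$, $\xi=\omega^2$ and $u=\xi-k_0$. For $(z,g)\in\mathbb C^2$, define
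$$Q_\rho(z,g)=|(P+bs)z+g|^2-\rho^{-2}|bsz+g|^2,\qquad S_M(z,g)=\operatorname{Re}[M\bar g(kz-g)].$$
For real $\gamma$,
$$p_\rho(\xi,\gamma):=Q_\rho(1,\gamma)=(k_0+\gamma-\xi)^2+\big((b_0+b)^2-\rho^{-2}b^2\big)\xi-\rho^{-2}\gamma^2. \tag{B.1}$$
If $p_\rho(\xi,\gamma)\ge m\gamma(k-\gamma)$ for all real $\gamma$, then
$$Q_\rho\ge S_M,\qquad M=m+j\nu\omega,\qquad\nu=\frac{2(b_0+b-\rho^{-2}b)}k. \tag{B.2}$$
Indeed, this choice of $\nu$ makes the matrix of $Q_\rho-S_M$ real, and the hypothesis makes it positive semidefinite.

With $\theta=\gamma/k^*$, expansion gives
$$\begin{aligned}p_1(\xi,\gamma)&=u^2+\beta^2\xi-2\gamma u\\&=(u-\beta\sqrt{k_0}\,\theta)^2+\beta^2\xi(1-\theta)^2+\beta^2(k_0+\xi)\theta(1-\theta).\end{aligned} \tag{B.3}$$
This is positive for $0\le\gamma<k^*$ and nonnegative for $\gamma=k^*$. At $\omega_*^2=k_0+\beta\sqrt{k_0}$, it equals $2\beta\sqrt{k_0}(k^*-\gamma)$. This proves the statement after (3). It also shows that $Q_1\ge S_M$ for
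$$k=k^*,\qquad m=\frac{\beta^2(k_0+\xi)}{k^2},\qquad M=m+\frac{2jb_0\omega}k. \tag{B.4}$$

### The coupling matrix

For common linear gains, subtracting consecutive equations of $(1)_\tau$ gives
$$Pz+\tau Lf=w,\qquad(Lf)_i=-f_{i-1}+(1+\varepsilon_{i-1})f_i-\varepsilon_if_{i+1}, \tag{B.5}$$
where $w_i=d_{i-1}-d_i$ and $f_0=d_0=\varepsilon_0=0$.

Let $D=\{\lambda\in\mathbb C:|\lambda-1|\le1\}$, and let $\Omega(a,a')$ be the convex hull of $D\cup\{a,a'\}$. For predecessor following, $\operatorname{nr}(L)\subset D$. After a bounded diagonal scaling, arbitrary rear weights only require adding two real vertices.

**Lemma 4.** *For $\eta\in(0,1]$, define*
$$\pi_N=1,\qquad\pi_i=1+(1-\eta)\varepsilon_i\pi_{i+1},\qquad\Pi=\operatorname{diag}(\pi_i),\qquad A=\Pi^{-1/2}L\Pi^{1/2}.$$
*Then $1\le\pi_i\le1/\eta$ and $\operatorname{nr}(A)\subset\Omega(-\eta,13/2)$. If $\eta=1$, then $\operatorname{nr}(A)\subset\Omega(-1/4,13/3)$.*

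*Proof.* The bounds on $\pi_i$ follow by induction. Put $c_i=\varepsilon_i\pi_{i+1}\in[\varepsilon_i,1/\eta]$, so that $\pi_i-c_i=1-\eta c_i\in[0,1]$.

For $-1<\chi_-<0<\chi_+<1$, the set $\Omega(1+1/\chi_-,1+1/\chi_+)$ is the intersection of the half-planes
$$\operatorname{Re}[\mathrm e^{-j\vartheta}(\lambda-1)]\le1,\qquad\chi:=\cos\vartheta\in[\chi_-,\chi_+]. \tag{B.6}$$
Write a unit vector as $\Pi^{1/2}y$, so that $\sum\pi_i|y_i|^2=1$. The corresponding $\lambda\in\operatorname{nr}(A)$ satisfies
$$\lambda-1=\sum_{i<N}\big(c_i|y_{i+1}|^2-\pi_i\bar y_{i+1}y_i-c_i\bar y_iy_{i+1}\big).$$
The left side of (B.6) is therefore at most
$$\sum_{i<N}\big(\chi c_i|y_{i+1}|^2+r_i|y_i||y_{i+1}|\big),\qquad r_i^2=(1-\eta c_i)^2+4\chi^2\pi_ic_i.$$
By Young's inequality, (B.6) holds if there are $0<a_i\le\pi_i$ with
$$\chi c_i+\frac{r_i^2}{4a_i}\le\pi_{i+1}-a_{i+1},\qquad i<N. \tag{B.7}$$

First take $a_i=\pi_i/2$. Then (B.7) reads
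$$\frac{(1-\eta c_i)^2}{\pi_i\pi_{i+1}}+\varepsilon_i(4\chi^2+2\chi)\le1.$$
The first term is at most
$$\frac{1-\eta\varepsilon_i}{1+(1-\eta)\varepsilon_i}\le1-\frac{\varepsilon_i}{2-\eta}.$$
It therefore suffices that $4\chi^2+2\chi\le1/(2-\eta)$. This covers $[0,2/11]$ for every $\eta$, and $[-4/5,3/10]$ for $\eta=1$.

Next take $a_i=\pi_i-1/2$ and $\chi=-\kappa$, with $0\le\kappa\le1/(1+\eta)$. Then (B.7) follows from
$$\begin{aligned}(2\pi_i-1)(1+2\kappa c_i)-r_i^2&=c_i\big[2(1-\kappa)(1+2\kappa)-\eta^2c_i+4(1-\eta)\kappa(1-\kappa)c_i\big]\\&\ge c_i[2(1-\kappa)-\eta]\ge0.\end{aligned}$$
The intervals $[-1/(1+\eta),2/11]$ and $[-4/5,3/10]$ give the stated sets. ∎

With $k,m,M$ as in (B.4), set
$$\Psi(\lambda):=-S_M(-\lambda,P+bs\lambda)=m|P|^2+\operatorname{Re}[\lambda\bar P(kM+2mbs)]+\sigma|\lambda|^2, \tag{B.8}$$
where $\sigma=(mb^2+2bb_0)\xi\ge0$.

**Lemma 5.** *One can choose $\eta$ and a corresponding set $\Omega$ from Lemma 4, depending only on $(k_0,b_0,b)$, such that $\Psi(\lambda)\ge0$ and $b_0+b\operatorname{Re}\lambda>0$ for all $\lambda\in\Omega$ and $\omega\in\mathbb R$.*

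*Proof.* See Appendix C. ∎

Fix this choice. In the next estimate, $G$ need not be a function of $z$.

**Lemma 6.** *Let $z\in\mathcal W^2$ and $G\in\mathcal W^1$ take values in $\mathbb R^N$. For $\tau\in[0,1]$, put $w=Pz+\tau L(G+b\dot z)$ and $H=k^*z-G$. Then*
$$\|z\|+\|\dot z\|\le C(\|G\|+\|w\|), \tag{B.9}$$
$$\sum_i\frac1{\pi_i}\int\big(\beta^2k_0G_iH_i+\beta^2\dot G_i\dot H_i+2b_0k^*G_i\dot H_i\big)\,dt\le C\|G\|\,\|w\|. \tag{B.10}$$

*Proof.* Multiply all vectors by $\Pi^{-1/2}$ and keep their names. This changes norms by bounded factors and replaces $\tau L$ by $A_\tau=\tau A$. Since $\Omega$ is convex and contains $0$, we have $\operatorname{nr}(A_\tau)\subset\Omega$. The norm of a matrix is at most twice its numerical radius, so $|A_\tau|\le13$.

For $\lambda\in\Omega$, the number $P+bs\lambda$ has imaginary part $\omega(b_0+b\operatorname{Re}\lambda)$ and equals $k_0$ at $\omega=0$. It never vanishes. Compactness and its quadratic growth give $|P+bs\lambda|\ge c(1+\xi)$. Thus $Y=(PI+bsA_\tau)^{-1}$ exists and $|Y|\le C/(1+\xi)$. Now
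$$\hat z=-A_\tau y+Y\hat w,\qquad y=Y\hat G,$$
which proves (B.9).

If $y\ne0$, put $\lambda=y^*A_\tau y/|y|^2$. Substitute $\hat G=Py+bsA_\tau y$ and expand as in (B.8):
$$\operatorname{Re}\big[M\hat G^*(-k^*A_\tau y-\hat G)\big]=-|y|^2\Psi(\lambda)-\sigma\big(|A_\tau y|^2-|\lambda|^2|y|^2\big)\le0.$$
The inequality uses Lemma 5 and Cauchy–Schwarz. Since $|M||Y|\le C$, it follows that $\operatorname{Re}[M\hat G^*\hat H]\le C|\hat G||\hat w|$. This also holds when $y=0$. Parseval's identity gives (B.10). ∎

### Proof of Theorem 1

**Part (i).** Let $e\in\mathcal W^2$ solve $(1)_\tau$, and apply Lemma 6 with $G_i=g_i(z_i)$. By (B.5), $\|w\|\le2\|d\|$. By Lemma 1, the second term in (B.10) is nonnegative and the third integrates to zero. Also $G_iH_i\ge(k^*/k-1)G_i^2$. Hence $\|G\|\le C\|d\|$, and (B.9) gives $\|f\|\le C\|d\|$. As $P$ is Hurwitz, $(1)_\tau$ gives $\|x\|\le C\|d\|$. Apply Lemma 3.

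**Part (ii).** Treat the bounded terms involving $g$ as disturbances, and apply part (i) with $g_i=0$. For some constant $K$,
$$X(t)\le K\mathrm e^{-ct}X(0)+K(\|d\|_\infty+1). \tag{B.11}$$

*Claim.* Consider a sequence of solutions on $\mathbb R$, of any members of the family, with $X^n$ and $\|d^n\|_\infty$ uniformly bounded. If $\max_i|d_i^n(t)|\to0$ for every $t$, then $X^n(0)\to0$.

We use the critical test function method (Mitidieri and Pohozaev, 2001). Let $i_n$ attain the maximum in $X^n(0)$. For $R\ge1$, set
$$\phi_i(t)=\operatorname{sech}\big((i-i_n)/R\big)\operatorname{sech}(t/R).$$
Then $\|\phi\|\le CR$. Each of $|\dot\phi_i|$, $|\ddot\phi_i|$ and $|\phi_{i\pm1}-\phi_i|$ is at most $C\phi_i/R$.

Omit the superscript $n$ and take products componentwise. Apply Lemma 6 to the pair $(\phi z,\phi g(z))$ with $\tau=1$. By (B.5), its residual satisfies
$$\|w\|\le C\|\phi d\|+CR^{-1}(\|\phi z\|+\|\phi\dot z\|).$$
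For $R$ above a fixed $R_0$, (B.9) therefore gives $\|\phi\dot z\|\le C(\|\phi z\|+\|\phi d\|)$.

In (B.10), bound the first term using (5). Expand the second and use the sign in Lemma 1. In the third, integrate $\phi_i^2\frac d{dt}\Phi(z_i)$ by parts. Every remaining term contains $\dot\phi_i$, so the left side is at least
$$c\|\phi z^2\|^2-CR^{-1}\big(\|\phi z\|^2+\|\phi\dot z\|^2\big).$$
Here $c$ depends on the common bound for $X^n$. Combining these estimates,
$$\|\phi z^2\|^2\le C\big(R^{-1}\|\phi z\|^2+R\|\phi d\|^2\big). \tag{B.12}$$

Extend $z^n$ by zero outside the platoon. The second time derivatives are uniformly bounded. Along a subsequence, each $z^n_{i_n+l}$ therefore converges locally in $C^1$ to a bounded function $z_l$, and $e^n_{i_n}$ converges likewise to a bounded function $e$. Dominated convergence in (B.12) gives, on $\mathbb Z\times\mathbb R$ and with $\phi$ centered at the origin,
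$$\|\phi z^2\|^2\le CR^{-1}\|\phi z\|^2,\qquad R\ge R_0.$$
Since $\|\phi z\|^2\le\|\phi\|\,\|\phi z^2\|$, we obtain $\|\phi z^2\|\le C$. Letting $R\to\infty$ shows that $z^2\in\mathcal L_2$. For any bounded set $E\subset\mathbb Z\times\mathbb R$, Cauchy–Schwarz on its complement gives
$$\|\phi z^2\|^2\le CR^{-1}\|z1_E\|^2+C\|z^21_{E^c}\|.$$
Let $R\to\infty$ and then let $E$ exhaust $\mathbb Z\times\mathbb R$. We find $z=0$. Thus $e$ is a bounded solution of $Pe=0$ on $\mathbb R$, and so $e=0$. The argument applies to every subsequence, which proves the claim.

Consequently, for each $\delta>0$ there is $\Delta(\delta)\in(0,1]$ such that, whenever $\|d\|_\infty\le\Delta(\delta)$:

(a) if $X(0)\le\Delta(\delta)$, then $X(t)\le\delta$ for all $t\ge0$;

(b) if $X(0)\le r$, then $X(t)\le\delta$ after a time depending only on $r$ and $\delta$.

To see (a), suppose that solutions with initial data and disturbances tending to zero have $X^n(t_n)>\delta$. Extend them backward and shift time by $t_n$. They are bounded by (B.11) and contradict the claim. The same argument with $t_n\to\infty$ proves (b) for $r=2K+1$. Estimate (B.11) reduces every other $r$ to this one.

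Choose $\Delta_n\le\Delta(2^{-n})$ strictly decreasing to zero. Choose $\alpha_2\in\mathcal K$ with $\alpha_2(\Delta_{n+1})\ge2^{-n}$ for $n\ge0$ and $\alpha_2(v)\ge K(v+1)$ for $v\ge\Delta_0$. Define
$$\alpha_0(r,t)=\sup\big(X(t')-\alpha_2(\|d\|_\infty)\big)_+,$$
where the supremum is over $t'\ge t$ and all solutions with $X(0)\le r$. This function is finite, nondecreasing in $r$ and nonincreasing in $t$.

Fix $n$, and let $r$ be small, or let $t$ be large for the given $r$. By (a) and (b), disturbances of size in $[\Delta_n,\Delta_0]$ contribute zero to the supremum, and smaller ones contribute at most $2^{-n}$. By (B.11), larger ones contribute at most $Kr\mathrm e^{-ct}$. Thus $\alpha_0\to0$ as $r\to0$ or $t\to\infty$. The function
$$\alpha_1(r,t)=r\mathrm e^{-t}+\int_1^2\!\!\int_0^1\alpha_0\big(vr,(t-v')_+\big)\,dv'\,dv$$
is a $\mathcal{KL}$ majorant of $\alpha_0$, which proves (4).

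**Part (iii).** Put $\gamma=g'(0)$. If $\gamma>k^*$, then $|T_\gamma(j\omega_*)|>1$. Since $T_\gamma$ vanishes at infinity, it has modulus one somewhere in $\operatorname{Re}s>0$. By the open mapping theorem, there is $s$ in that half-plane with $T_\gamma(s)^n=1$ for some $n$.

Thus $e_i=T_\gamma(s)^i\mathrm e^{st}$ is a growing mode of the linearized ring of $n$ vehicles. By Lyapunov's indirect method, the nonlinear ring is unstable. There is $\delta>0$ such that some ring solutions with arbitrarily small initial data reach size $\delta$ in finite time.

Repeat such data periodically along a long platoon, with $d=0$. By Lemma 2, at that finite time, vehicles far from both ends are arbitrarily close to the ring solution. This contradicts (4).

Now let $\gamma=k^*$. An exponential estimate would pass, with the same constants, to the linearized platoons, by scaling the initial data to zero at fixed $N$. But
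$$e_i=\operatorname{Re}\big[T_\gamma(j\omega_*)^i\mathrm e^{j\omega_*t}\big]$$
is a bounded solution of the infinite linear string with $|x_i(t)|\ge\min(1,\omega_*)$. Lemma 2 again gives a contradiction. ∎

### Proof of Theorem 2

First let $d=0$, and take any $\rho>\|T_k\|_{\mathcal H_\infty}$. Then $p_\rho(\xi,k)>0$ for $\xi\ge0$. Setting $\xi=k_0+k$ shows that $(b_0+b)^2-\rho^{-2}b^2>0$. For $\gamma\in[0,k]$, let $v=(k_0+\gamma)/(k_0+k)$. Since $\gamma/k\le v\le1$, (B.1) gives
$$p_\rho(v\xi,\gamma)\ge v^2p_\rho(\xi,k)>0.$$
So $p_\rho>0$ on $[0,\infty)\times[0,k]$.

Homogenize $p_\rho$ to a quadratic form in $(\xi,\gamma,\gamma')$ by replacing $1$ with $(\gamma+\gamma')/k$. This form is positive on the nonnegative orthant except at the origin; on $\gamma=\gamma'=0$ it equals $\xi^2$. Subtract a small positive multiple of $\gamma\gamma'+\xi\gamma+\xi\gamma'$ and apply Diananda's theorem. The form is then a positive semidefinite form plus
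$$n_0\gamma\gamma'+n_1\xi\gamma+n_2\xi\gamma',\qquad n_0,n_1,n_2>0.$$
For any real $\gamma$ and $\gamma'=k-\gamma$, both $\gamma$ and $\gamma'$ are at least $\gamma\gamma'/k$. Hence (B.2) holds with $m=a_0+a_1\xi$, where $a_0=n_0$ and $a_1=(n_1+n_2)/k$.

We now invert this multiplier. In the variables $g$ and $h=kz-g$, write
$$Q_\rho=q_1|g|^2+q_2|h|^2+\operatorname{Re}[\zeta\bar gh].$$
The map $(g,h)\mapsto((P+bs)z+g,\ bsz+g)$ has determinant of modulus $|P|/k$. Therefore
$$q:=|\zeta|^2-4q_1q_2=\frac{4|P|^2}{k^2\rho^2}.$$
The inequality $Q_\rho\ge S_M$ is equivalent to
$$q_1,q_2\ge0,\qquad|M|^2-2\operatorname{Re}(\bar\zeta M)+q\le0.$$
These conditions are preserved by $M\mapsto q/\bar M$. Thus $Q_\rho\ge S_{q/\bar M}$.

Put $z=y-e$, $G=g(z)$ and $H=kz-G$. Then $P\hat e=bs\hat z+\hat G$ and $P\hat y=(P+bs)\hat z+\hat G$, so
$$\omega^2\big(|\hat y|^2-\rho^{-2}|\hat e|^2\big)\ge\frac4{k^2\rho^2}\operatorname{Re}\Big[\frac{\omega^2}{\bar M}\,\overline{\hat G}\,\hat H\Big]. \tag{B.13}$$
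Since $a_0,a_1>0$, we can factor $\bar M=a_0-\nu s-a_1s^2=-a_1(s+r_1)(s-r_2)$ with $r_1,r_2>0$. Hence
$$\frac{a_1\omega^2}{\bar M}=1-\frac{r_1}{r_1+r_2}\,\frac{r_1}{r_1+s}-\frac{r_2}{r_1+r_2}\,\frac{r_2}{r_2-s}=\int(1-\mathrm e^{-j\omega t})\,\mu(dt).$$
Here $\mu$ is a probability measure, namely a mixture of exponential laws on the two half-lines. By Parseval's identity and Lemma 1, the right side of (B.13) has nonnegative integral. So $\|\dot e\|\le\rho\|\dot y\|$. Now let $\rho$ decrease to $\|T_k\|_{\mathcal H_\infty}$.

For general $d$, apply this to $y-P^{-1}d$ and $e-P^{-1}d$. Since $\|s/P\|_{\mathcal H_\infty}=1/b_0$, we obtain (6).

For sharpness, take $z=vz^\circ$ with $z^\circ\in\mathcal W^2$, and set $e=P^{-1}(g(z)+b\dot z)$ and $y=e+z$. If $g'(0)=k$, dominated convergence shows that $(y,e)/v\to(y^\circ,T_ky^\circ)$ in $\mathcal W^2$ as $v\to0$. Here $y^\circ=P^{-1}(P+bs+k)z^\circ$ ranges over all of $\mathcal W^2$. The gain is therefore at least $\|T_k\|_{\mathcal H_\infty}$. ∎

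### Proof of Corollary 2

By compactness, $\rho:=\max_{\mathcal C}\|T_k\|_{\mathcal H_\infty}<1$. Replacing $(k,b)$ by $(\tau k,\tau b)$ replaces $T_k$ by $\tau T_k/(1-(1-\tau)T_k)$, whose norm is still at most $\rho$. For a solution $e\in\mathcal W^2$ of $(1)_\tau$, Theorem 2 gives
$$\|\dot e_i\|\le\rho\|\dot e_{i-1}\|+C\|d_i\|.$$
For $\tau=0$ this is immediate. Minkowski's inequality yields $\|\dot e\|\le C\|d\|$.

With $G_i=g_i(z_i)$, we have $|\dot G_i|\le k_i|\dot z_i|$ and
$$\ddot e_i=\frac s{P_i}\,\tau\dot G_i+\frac{s^2}{P_i}(\tau b_i\dot z_i+d_i).$$
So $\|\ddot e\|\le C\|d\|$. Finally, write $\tau g_i(z_i)=\gamma_i(t)z_i$ with $0\le\gamma_i(t)\le k_i$. Solving $(1)_\tau$ for $e_i$ gives
$$|e_i|\le\frac{k_i}{k_i+k_{0,i}}|e_{i-1}|+C\big(|\ddot e_i|+|\dot e_i|+|\dot e_{i-1}|+|d_i|\big).$$
The first coefficient is uniformly below one, so $\|e\|\le C\|d\|$. Apply Lemma 3. ∎

## Appendix C. Proof of Lemma 5

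Here $k=k^*$. By (B.4),
$$\Psi(\lambda)\ge-Q_1(-\lambda,P+bs\lambda)=|P|^2\big(1-|\lambda-1|^2\big),$$
so $\Psi\ge0$ on $D$. The function
$$\ell(\lambda)=\Psi(\lambda)-\sigma\big(|\lambda-1|^2-1\big)$$
is real affine. It is nonnegative on $\partial D$, and $\Psi\ge\ell$ outside $D$. It therefore suffices to check $\ell\ge0$ at the two real vertices of $\Omega$.

For real $\Lambda$, (B.8) gives
$$\frac{\ell(\Lambda)}m=u^2+b_0^2\xi+\Lambda\Big[\frac{2k^2\xi}{k_0+\xi}-ku+2b(b_0+b)\xi\Big]. \tag{C.1}$$
By rescaling time we may assume $k_0=1$. Then $\xi=1+u$ and $k=\beta(1+\beta/2)$.

Let $\Lambda\ge1$ and $B_\Lambda=(b_0^2+2\Lambda b(b_0+b))/\beta^2\ge1$. If $u\le0$, (C.1) is positive. If $u=kU>0$, then
$$\frac{\ell(\Lambda)}{mk^2}=U^2-\Lambda U+\Lambda+\frac{\Lambda kU}{2+kU}+B_\Lambda\frac{\beta^2\xi}{k^2}.$$
This is positive for $U\le1$. For $U\ge1$, we have $\xi\ge1+k\ge k^2/\beta^2$. So it remains to check
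$$U^2-\Lambda U+\Lambda+B_\Lambda+\frac{\Lambda kU}{2+kU}\ge0,\qquad U\ge1. \tag{C.2}$$

**Case 1: $\beta\le1/2$ and $b\le b_0/3$.** Take $\eta=1$ and $\Omega=\Omega(-1/4,13/3)$. Clearly $b_0-b/4>0$. For $\Lambda=13/3$, the left side of (C.2) is at least $\Lambda+1-\Lambda^2/4=23/36$.

For $\Lambda=-1/4$, note that $\beta^2\le\frac53b_0^2$ and $k\le\frac54\beta\le\frac58$. Hence
$$b_0^2-\tfrac12b(b_0+b)\ge\tfrac79b_0^2\ge\tfrac7{15}\beta^2\ge\tfrac7{24}k^2.$$
Using also $2\xi/(1+\xi)\le1+u/2$ in (C.1), we obtain
$$\frac{\ell(-1/4)}m\ge u^2+k\Big(\frac14+\frac k6\Big)u+\frac{k^2}{24}>0.$$
The last inequality holds because $(1/4+k/6)^2\le(17/48)^2<1/6$.

**Case 2: $\beta>1/2$ or $b>b_0/3$.** Take $\Omega=\Omega(-\eta,13/2)$. In (C.1), $u^2+b_0^2\xi\ge c(1+\xi)^2$, while the bracket has modulus at most $C(1+\xi)$. A sufficiently small $\eta$ therefore gives $\ell(-\eta)\ge0$ for all $\omega$, and also $b_0-b\eta>0$.

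Let $\Lambda=13/2$. If $b>b_0/3$, then $B_\Lambda\ge61/15$, because $B_\Lambda$ increases with $b/b_0$. Since
$$U^2-\Lambda U+\Lambda\ge-\tfrac{65}{16}>-\tfrac{61}{15},$$
(C.2) holds. If $\beta>1/2$, then $k>5/8$, and the left side of (C.2) is at least
$$U^2-\frac{13}2U+\frac{15}2+\frac{65U}{2(16+5U)}=\frac{(U-3)^2(5U+\frac{27}2)+2U-\frac32}{16+5U}>0.\qquad∎$$
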